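\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Rot}{\mathsf{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\title{Two turnpikes for second-order mean-field optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the turnpike phenomenon for $N$ particles with second-order dynamics, a Lipschitz interaction force depending on the positions, and a quadratic cost. The control is one force field $u(t,x)$, with a fixed and sufficiently large Lipschitz bound. For every $N$ there is an exponential turnpike at consensus. In the mean-field problem with a compactly supported initial measure, consensus is a turnpike in the time-averaged sense if and only if this measure is singular. If the interaction is linear or the control is not penalized, we identify the mean-field turnpike as a Gardner ground state. For initial states sampled from a bounded, compactly supported density, the optimal value of the particle problem on $[0,T]$ has the exact order $\min\{T,\log N\}$. In time average, optimal trajectories are close to consensus if $T\gg\log N$ and, in the two cases above, close to the ground state if $1\ll T\le c\log N$. The main step is a controllability theorem: one force field steers any bounded, polynomially separated configuration exactly to any other in time $O(\log N)$, while positions and velocities stay bounded independently of $N$.
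\end{abstract}

{\bf Keywords.}
\par Turnpike property, mean-field limit, Vlasov equation, ensemble control, exponential mixing

{\bf AMS Classification.}
\par 93C20, 49N80, 35Q83, 93B05, 37A25

\section{Introduction}\label{sec:intro}

Large systems of interacting particles are often controlled through one field that acts on all of them. An electric field applied to a beam, for example, gives the same acceleration to all particles at a given position, whatever their velocities. To design such a control, one usually replaces the particles by their density and solves a mean-field optimal control problem \cite{FS}. On a fixed time interval this is justified by stability estimates \cite{Dob}, whose constants grow exponentially with the horizon.

For long horizons one expects a turnpike property: optimal trajectories spend most of their time near a steady state, see \cite{TZ,Gru}. Gugat, Herty and Segala \cite{GHS} asked whether, and under which conditions, this property survives the limit of infinitely many particles. They showed that it does for first-order consensus problems, by combining strict dissipativity with a cheap control condition that is uniform in $N$. They proposed second-order dynamics as a next step.

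Since then, exponential estimates have been obtained in \cite{HZ}, discrete time has been treated in \cite{GHLS}, and second-order models have been treated in \cite{HZ2}, with controls that are not restricted to depend on the position alone. Exponential turnpike theorems for nonlinear mean-field problems under Riccati-type hypotheses are given in \cite{BCST}. For systems with noise, particle and mean-field problems are compared uniformly in the horizon in \cite{BJ,WY}. We show that the picture is different for deterministic second-order particles driven by a force field. The particle problem and its limit have different turnpikes, and we determine the order of the horizon at which one replaces the other.

At the mean-field level the state is a probability measure $\mu_t$ on the phase space of points $z=(x,v)\in\R^{2d}$, with $d\ge1$. It solves the Vlasov equation
\begin{equation}\label{eq:vlasov}
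\partial_t\mu+v\cdot\nabla_x\mu+\bigl(\mathcal P[\mu](x)+u(t,x)\bigr)\cdot\nabla_v\mu=0,
\qquad \mu|_{t=0}=\mu^0,
\end{equation}
where $\mathcal P[\mu](x)=\int P(y-x)\,d\mu(y,v)$. For a parameter $\gamma\ge0$ we minimize
\begin{equation}\label{eq:cost}
\mathbf J_T(\mu^0,u)=\int_0^T f(\mu_t,u(t))\,dt,\qquad
f(\mu,u)=\int\bigl(|x|^2+|v|^2+\gamma|u(x)|^2\bigr)\,d\mu .
\end{equation}
The desired state is the consensus $\delta_0$, in which all particles rest at the origin. We assume that $P$ is Lipschitz with constant $C_P$ and $P(0)=0$, that $u(t,\cdot)$ is $M$-Lipschitz with $M>2C_P+1$, and that $\mu^0$ has compact support. If $u$ could depend on $v$, the feedback $u=-x-v-\mathcal P[\mu]$ would give cheap control uniformly in $N$. A force field cannot produce this friction, because its flow preserves volume in phase space. Our results are the following.

\begin{enumerate}
\item For every $N$, the particle problem has an exponential turnpike at consensus (Theorem \ref{thm:micro}).

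\item In the mean-field problem, consensus is a turnpike in the time-averaged sense if and only if $\mu^0$ is singular with respect to Lebesgue measure. If $\gamma=0$ or $P$ is linear, there is a turnpike $\mu^*$ for every $\mu^0$. The absolutely continuous part of $\mu^0$ is rearranged into a decreasing function of $\omega^2|x|^2+|v|^2$, with an explicit $\omega$, and the singular part collapses to the origin (Theorem \ref{thm:meso}).

\item If the initial states are sampled from a bounded density, the optimal value of the particle problem is comparable to $\min\{T,\log N\}$. The turnpike is consensus for $T\gg\log N$. If $\gamma=0$ or $P$ is linear, it is $\mu^*\neq\delta_0$ for $1\ll T\le c\log N$ (Theorem \ref{thm:main}).
\end{enumerate}

The obstruction behind the second result is classical. Gardner \cite{Gar} used the decreasing rearrangement to bound the energy that can be extracted from a plasma. It is also known from stochastic cooling \cite{vdM} that finitely many particles can escape this obstruction, in a time that is proportional to $N$ in that scheme.

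The main work lies in the third result. Gronwall's inequality shows that the particles need a time $c\log N$ to escape. We prove that a time $C\log N$ suffices, and that the running cost can be kept bounded meanwhile. In fact, any bounded configuration with polynomially small mutual distances can be steered exactly to any other in this way (Theorem \ref{thm:control}). Results on the simultaneous control of $N$ points, such as \cite{AS,CLT,AHZ}, concern first-order systems and do not provide such a bound.

Our control gives each particle a tiny individual displacement and amplifies all displacements by one chaotic flow. For a single trajectory, this use of chaos goes back to \cite{SOGY}. To keep the cost bounded, the flow must not heat the particles. We therefore use forces that preserve a disc in the phase plane exactly, a device related to the fast-forward potentials of \cite{JDPS}. We then show that random compositions of such flows mix the disc exponentially fast. Here we follow the method of the two-point Markov chain \cite{DKK,BCG}, with a Lyapunov function adapted to the boundary of the disc. The proof that the ground state is attainable uses shears and permutations of cubes, as in \cite{Kat,BT}. The closest result is \cite{KPS}, where mechanical Liouville equations are steered to rearrangements by unbounded controls. We need a version for bounded Lipschitz constants and general measures, and we include its proof.

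Section \ref{sec:micro} states the particle problem and Section \ref{sec:limit} its mean-field limit. Section \ref{sec:diss} contains the dissipativity inequalities. The controllability theorem is proved in Section \ref{sec:control} and the cheap control estimates in Section \ref{sec:cheap}. Section \ref{sec:turnpike} combines them into the turnpike theorems.

\section{An optimal control problem for $N$ particles}\label{sec:micro}

The particles have states $z_k=(x_k,v_k)\in\R^{2d}$, $k=1,\dots,N$, and move according to
\begin{equation}\label{eq:micro}
x_k'=v_k,\qquad v_k'=\frac1N\sum_{i=1}^NP(x_i-x_k)+u(t,x_k),\qquad z_k(0)=z_k^0 .
\end{equation}
The following assumptions hold throughout.
\begin{itemize}
\item[(P)] The function $P:\R^d\to\R^d$ is Lipschitz with constant $C_P$, and $P(0)=0$.
\item[(U)] A number $M>2C_P+1$ is fixed. A control $u:[0,T]\times\R^d\to\R^d$ is admissible if it is measurable in $t$, $M$-Lipschitz in $x$, and $u(\cdot,0)\in L^2(0,T)$.
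\end{itemize}
Let $\mu_N(t)=\frac1N\sum_k\delta_{z_k(t)}$ and $\mu_N^0=\mu_N(0)$. The particle problem is
\[
\mathcal Q(N,T,z^0):\qquad \text{minimize }\int_0^Tf(\mu_N(t),u(t))\,dt
\]
over admissible controls. Its infimum is denoted by $\mathcal V(N,T,z^0)$. A control is \emph{$\eps$-optimal} if its cost exceeds the infimum by at most $\eps\ge0$. All turnpike estimates are proved for such controls, so we do not need the existence of minimizers. We write
\[
E(\mu)=\int|z|^2\,d\mu=\W(\mu,\delta_0)^2,
\]
where $\W$ is the quadratic Wasserstein distance. The letters $c$ and $C$ denote positive constants independent of $N$ and $T$.

As in \cite{GHS}, we construct controls by cancelling the interaction. Let $w(t,x)$ be a force with $\Lip w(t,\cdot)\le M-C_P$ and $w(\cdot,0)$ locally bounded. Let $\mu_t$ be the image of the initial measure under the flow of $x''=w(t,x)$. Then
\begin{equation}\label{eq:cancel}
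u=w-\mathcal P[\mu_t]
\end{equation}
is admissible and generates $\mu_t$. We call $w$ the \emph{total force}. Since $|\mathcal P[\mu](x)|\le C_P(|x|+E(\mu)^{1/2})$, we have
\begin{equation}\label{eq:fbound}
f(\mu_t,u(t))\le C\bigl(E(\mu_t)+|w(t,0)|^2\bigr).
\end{equation}
Replacing $w$ by $s\,w(t,x/s)$ multiplies the trajectories by $s>0$ and does not change the Lipschitz constant.

\section{The mean-field limit}\label{sec:limit}

Let $\mu^0$ be a compactly supported probability measure. For each admissible control, \eqref{eq:vlasov} has a unique solution transported by its characteristics \cite{Dob,FS}. The empirical measures of \eqref{eq:micro} are particular solutions. We denote by $\mathbf Q(T,\mu^0)$ the problem of minimizing \eqref{eq:cost}, and by $\mathbf V(T,\mu^0)$ its infimum. We recall the standard stability estimate.

\begin{lemma}\label{lem:stab}
Let $\mu_t$ and $\nu_t$ solve \eqref{eq:vlasov} with the same admissible control, and let $\Lambda=1+M+2C_P$. Then $\W(\mu_t,\nu_t)\le e^{\Lambda t}\W(\mu^0,\nu^0)$ and
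\[
\bigl|\mathbf J_T(\mu^0,u)^{1/2}-\mathbf J_T(\nu^0,u)^{1/2}\bigr|
\le\sqrt{(1+\gamma M^2)T}\;e^{\Lambda T}\,\W(\mu^0,\nu^0).
\]
\end{lemma}

\begin{proof}
Couple the initial measures optimally and let $Z(t)$, $\widetilde Z(t)$ be the two characteristics. In $L^2$ of the coupling, $\|Z'-\widetilde Z'\|\le\Lambda\|Z-\widetilde Z\|$. Gronwall's inequality gives the first claim. The number $\mathbf J_T^{1/2}$ is the $L^2$ norm of $(z,\sqrt\gamma\,u(t,x))$ along the characteristics, so the second claim follows from the triangle inequality.
\end{proof}

When we compare the two levels, we use the following assumption on the initial states $z^0=z^{0,N}$.
\begin{itemize}
\item[(I)] There are $R,\eps_0>0$ such that, for all large $N$,
\[
\max_k|z_k^0|\le R,\qquad \W(\mu_N^0,\mu^0)\le N^{-\eps_0},\qquad \min_{k\ne l}|z_k^0-z_l^0|\ge N^{-1/\eps_0}.
\]
\end{itemize}

\begin{remark}\label{rem:iid}
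Assumption (I) holds almost surely for independent samples from a bounded, compactly supported density. The probability that two of the first $N$ samples are closer than $N^{-2}$ is $O(N^{-2})$. Next, cover the support by $O(N^{1/6})$ cubes of side $N^{-1/(12d)}$. By Hoeffding's inequality, outside an event of summable probability, the masses that $\mu_N^0$ and $\mu^0$ give to each cube differ by at most $N^{-1/3}$. Then $\W(\mu_N^0,\mu^0)\le CN^{-1/(12d)}$, and the Borel--Cantelli lemma applies.
\end{remark}

\section{The strict dissipativity inequality}\label{sec:diss}

\subsection{Dissipativity for the microscopic problem}

Since $P(0)=0$, consensus with zero control is a steady state of zero cost. The identity
\begin{equation}\label{eq:diss0}
f(\mu,u)=\W(\mu,\delta_0)^2+\gamma\int|u|^2\,d\mu
\end{equation}
shows that the problem is strictly dissipative there, with zero storage function and uniformly in $N$. The identity also holds in the mean-field limit. There, however, conservation of volume gives a stronger inequality at another state.

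\subsection{Dissipativity in the mean-field limit}

Let $\rho^0$ be the density of the absolutely continuous part of $\mu^0$. Let $\mathcal O$ be the set of probability measures with finite second moment whose absolutely continuous part has a density $\rho$ with
\[
|\{\rho>s\}|=|\{\rho^0>s\}|\qquad\text{for all }s>0 .
\]
The characteristic field of \eqref{eq:vlasov} is Lipschitz and divergence free. Its flow is therefore bi-Lipschitz and preserves volume, so $\mu_t\in\mathcal O$ for every control and every $t$.

For $\omega>0$ put $e_\omega(z)=\omega^2|x|^2+|v|^2$. Let $B_s=\{e_\omega<r_s\}$ be the ellipsoid with the same volume as $\{\rho^0>s\}$. We define the \emph{ground state} $\mu^*_\omega$ and the energy gap $G_\omega$ by
\[
\rho_\omega^*=\int_0^\infty\mathbf 1_{B_s}\,ds,\qquad
\mu_\omega^*=\rho_\omega^*\,dz+\Bigl(1-\int\rho^0\,dz\Bigr)\delta_0,\qquad
G_\omega(\mu)=\int e_\omega\,d(\mu-\mu_\omega^*).
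\]
The next lemma is a version of the known stability of the rearrangement inequality, cf.\ \cite{Gar,MP}.

\begin{lemma}\label{lem:gap}
We have $G_\omega\ge0$ on $\mathcal O$. For every $\eps>0$ there is $C_\eps$ such that
\[
\W(\mu,\mu_\omega^*)^2\le\eps+C_\eps\,G_\omega(\mu)\qquad\text{for all }\mu\in\mathcal O .
\]
\end{lemma}

\begin{proof}
Write $\mu=\rho\,dz+\mu^{\rm s}$ with $\mu^{\rm s}$ singular. Put $A_s=\{\rho>s\}$ and $m_s=|B_s\setminus A_s|=|A_s\setminus B_s|$. The numbers $r_s$ are bounded, since $\mu^0$ has compact support. The volume of $\{e_\omega<r\}$ is proportional to $r^d$, so $|\{r_s-\tau<e_\omega<r_s\}|\le C\tau$. Hence
\[
\int_{A_s}e_\omega-\int_{B_s}e_\omega\ge\int_{B_s\setminus A_s}(r_s-e_\omega)\ge\int_0^\infty(m_s-C\tau)^+d\tau=c\,m_s^2 .
\]
Integration in $s$ gives
\[
G_\omega(\mu)\ge c\int_0^\infty m_s^2\,ds+\int e_\omega\,d\mu^{\rm s}\ge0 .
\]
Suppose that $G_\omega\to0$ along a sequence in $\mathcal O$. The functions $m_s$ are dominated by the integrable function $|\{\rho^0>s\}|$, so $\|\rho-\rho^*_\omega\|_{L^1}=2\int m_s\,ds\to0$. The singular parts concentrate at the origin. The sequence thus converges weakly to $\mu_\omega^*$, and the integrals of $e_\omega$ converge. It therefore converges in $\W$. This proves the estimate when $G_\omega(\mu)$ is small. Otherwise it follows from $\W(\mu,\mu_\omega^*)^2\le C(1+G_\omega(\mu))$.
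\end{proof}

In particular, for every control and every $t$,
\begin{equation}\label{eq:floor}
E(\mu_t)\ge E_0:=E(\mu_1^*),
\end{equation}
and $E_0>0$ unless $\mu^0$ is singular.

To identify the turnpike exactly we use a further hypothesis, which will always be mentioned explicitly.
\begin{itemize}
\item[(H)] Either $P(y)=\kappa y$ for some $\kappa\in\R$, or $\gamma=0$. If $P$ is not of this form, we set $\kappa=0$.
\end{itemize}
Under (H), let $\omega$ be the unique positive solution of
\begin{equation}\label{eq:omega}
3\gamma\omega^4+(1-2\gamma\kappa)\,\omega^2=1+\gamma\kappa^2,
\end{equation}
and put
\[
\beta=\omega^2-\kappa,\qquad\lambda=1+2\gamma\beta,\qquad\mu^*=\mu_\omega^*,\qquad f^*=\lambda\int e_\omega\,d\mu^* .
\]
Evaluating both sides of \eqref{eq:omega} at $\omega^2=1+|\kappa|$ shows that $\omega^2\le1+C_P<M-C_P$. Equation \eqref{eq:omega} can also be written as
\begin{equation}\label{eq:omega2}
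\lambda\omega^2=1-2\gamma\beta\kappa-\gamma\beta^2=1+\gamma(\kappa^2-\omega^4).
\end{equation}
Thus $\lambda>0$: this is clear if $\beta\ge0$, and it follows from \eqref{eq:omega2} if $\beta<0$. We measure the distance from the static solution by
\[
\mathcal D(\mu,u)=\W(\mu,\mu^*)^2+\gamma\int|u(x)+\beta x|^2\,d\mu .
\]

\begin{lemma}\label{lem:diss}
Assume (H). There is a storage function $S$ with $|S|\le CE$ such that, along every admissible trajectory and for almost every $t$, the quantity
\[
\mathcal R(t)=f(\mu_t,u(t))-f^*+\frac d{dt}S(\mu_t)
\]
is nonnegative. Moreover, for every $\eps>0$ there is $C_\eps$ such that $\mathcal D(\mu_t,u(t))\le\eps+C_\eps\mathcal R(t)$.
\end{lemma}

\begin{proof}
A bar denotes the mean with respect to $\mu_t$ and a tilde the deviation from the mean. Let $S(\mu)=2\gamma\beta\int\tilde x\cdot\tilde v\,d\mu$. Under either alternative in (H),
\[
\frac d{dt}S(\mu_t)=2\gamma\beta\int\bigl(|\tilde v|^2-\kappa|\tilde x|^2+\tilde x\cdot\tilde u\bigr)\,d\mu_t .
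\]
We complete the square and use \eqref{eq:omega2}. This gives
\begin{equation}\label{eq:identity}
\mathcal R(t)=|\bar z|^2+\gamma|\bar u|^2+\gamma\int|\tilde u+\beta\tilde x|^2\,d\mu_t+\lambda\,G_\omega(\tilde\mu_t),
\end{equation}
where $\tilde\mu_t\in\mathcal O$ is the centred translate of $\mu_t$. Both claims now follow from Lemma \ref{lem:gap} and $\W(\mu_t,\tilde\mu_t)\le|\bar z|$.
\end{proof}

\section{Exact control of $N$ particles in logarithmic time}\label{sec:control}

This section proves the following theorem. By \eqref{eq:cancel}, it applies to the interacting system \eqref{eq:micro}.

\begin{theorem}\label{thm:control}
There is a constant $C=C(d,C_P,M)$ with the following property. Let $R>0$ and $0<\sigma\le1$. Let $z^0$ and $z^1$ be configurations of $N$ points in $\{|z|\le R\}$, each with mutual distances at least $\sigma R$. Then there are a time $T\le C\log(2N/\sigma)$ and a force $w$ with
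\[
\Lip w(t,\cdot)\le M-C_P,\qquad|w(t,0)|\le CR,
\]
such that the solutions of $x_k''=w(t,x_k)$, $z_k(0)=z_k^0$, satisfy
\[
z_k(T)=z_k^1\qquad\text{and}\qquad\max_{0\le t\le T}|z_k(t)|\le CR\qquad\text{for all }k .
\]
\end{theorem}

Put $\delta=\min\{1,M-C_P-1\}$. We work with the equation
\begin{equation}\label{eq:osc}
x''=-x+g(t,x),\qquad\Lip g(t,\cdot)\le\delta .
\end{equation}
For $g=0$ its flow is the rotation $\Rot_tz=(x\cos t+v\sin t,\,-x\sin t+v\cos t)$. The Hamiltonian field of a function $H$ is $X_H=(\nabla_vH,-\nabla_xH)$, and $\exp X$ is the time-one map of a field $X$. If $\Phi_\eps$ is a smooth family of maps with $\Phi_0=\id$ and $\partial_\eps\Phi_\eps|_{\eps=0}=X$, then
\begin{equation}\label{eq:euler}
(\Phi_{1/n})^n\longrightarrow\exp X .
\end{equation}
This is the convergence of a consistent one-step scheme. It holds locally uniformly if $X$ is globally Lipschitz. If the maps preserve a closed disc, it holds in $C^1$ on that disc, by the same argument applied to the variational equation.

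\subsection{Forces that preserve a disc}

In this and the next two subsections, $d=1$. Let $D$ be the open unit disc in the phase plane and put $I(z)=1-|z|^2$. A smooth diffeomorphism of $\overline D$ is called \emph{realizable} if it is the flow map of \eqref{eq:osc} over some time interval, with $|g|\le\delta$, and all trajectories that start in $\overline D$ stay in $\{|z|\le2\}$. The length of the interval is its \emph{duration}. Realizable maps preserve area. Rotations are realizable, and so are compositions of realizable maps.

\begin{lemma}\label{lem:disc}
There are a closed ball $\mathcal B$ around $0$ in the space of polynomials $q(x,v)$ of degree at most $3$ and realizable maps $\Phi_q$, $q\in\mathcal B$, of duration $2\pi$, such that $\Phi_q(z)$ is smooth in $(q,z)$ and
\begin{equation}\label{eq:variation}
\Phi_0=\id,\qquad\partial_\eps\Phi_{\eps q}\big|_{\eps=0}=X_{-Iq/2}.
\end{equation}
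\end{lemma}

\begin{proof}
The functions $(x\cos t+v\sin t)^j$, $0<t<2\pi$, span the homogeneous polynomials of degree $j$. Hence each such polynomial equals $\int\phi(t)(x\cos t+v\sin t)^jdt$ for some $\phi\in C_c^\infty(0,2\pi)$. Using a cutoff in $y$, we can therefore choose $b_q\in C_c^\infty((0,2\pi)\times(-2,2))$, depending linearly on $q$, with
\[
\int_0^{2\pi}b_q(t,x\cos t+v\sin t)\,dt=q(x,v)\qquad\text{on }\overline D .
\]
For small $q$ put $a=1+b_q>0$. In auxiliary variables $(y,p)$ consider the Hamiltonian $-\frac12a(t,y)I(y,p)$, that is, the system
\[
y'=ap,\qquad p'=-ay+\tfrac12a_y\,(1-y^2-p^2).
\]
Along its solutions $I'=-a_yp\,I$, so the flow preserves $D$ and $\partial D$. Let $\Phi_q$ be its time-$2\pi$ map. For $q=0$ the flow is $\Rot_t$. By variation of constants, the derivative in \eqref{eq:variation} is the Hamiltonian field of
\[
-\frac12\int_0^{2\pi}b_q(t,x\cos t+v\sin t)\,I(\Rot_tz)\,dt=-\frac12I(z)q(z).
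\]

To realize $\Phi_q$, set $Y(t,y)=\int_0^ya(t,s)^{-1/2}ds$ and $x=Y(t,y)$. Then $x'=Y_t+a^{1/2}p$. Since $Y_{ty}=-\frac12a^{-3/2}a_t$, a second differentiation gives
\begin{align*}
x''&=Y_{tt}-\tfrac12a^{-1/2}a_tp+\tfrac12a^{-1/2}(a_t+aa_yp)\,p+a^{1/2}p'\\
&=Y_{tt}+\tfrac12a^{1/2}a_y(1-y^2)-a^{3/2}y .
\end{align*}
All terms containing $p$ have cancelled. Thus $x$ solves \eqref{eq:osc} with
\[
g(t,Y(t,y))=Y_{tt}+\tfrac12a^{1/2}a_y(1-y^2)+Y-a^{3/2}y .
\]
The right-hand side is constant in $y$ on $y\ge2$ and on $y\le-2$, and it is $O(|q|)$ in $C^1(\R)$. For small $q$ we therefore have $|g|\le\delta$, $\Lip g\le\delta$, and $|(x,x')|\le2$ whenever $(y,p)\in\overline D$. Near $t=0$ and $t=2\pi$ we have $a\equiv1$, so $(x,x')=(y,p)$ there.
\end{proof}

Define the twist $\tau_K(z)=\Rot_{KI(z)}z$. It is the time-one map of $X_{-Iq/2}$ for $q=KI/2$. By \eqref{eq:euler}, \emph{every twist is a limit in $C^1(\overline D)$ of realizable maps}.

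\subsection{Expansion in the interior and repulsion from the boundary}

For an area-preserving diffeomorphism $F$ of $\overline D$ let
\[
\ell_F(z)=\log\frac{I(Fz)}{I(z)} .
\]
Since $I\circ F$ vanishes on $\partial D$, it can be written near $\partial D$ as the integral of its radial derivative. This shows that $\ell_F$ extends continuously to $\overline D$, and that $F\mapsto\ell_F$ is continuous from $C^1$ to $C^0$. At a boundary point, $DF$ is triangular in the tangential and normal frames and has determinant one. Hence
\begin{equation}\label{eq:boundary}
\ell_F=-\log h_F'\qquad\text{on }\partial D,
\end{equation}
where $h_F$ is the induced diffeomorphism of the circle.

Let $F_0=\Phi_q\circ\Rot_\theta$, where $q$ and $\theta$ are independent and uniformly distributed in $\mathcal B$ and $\R/2\pi\mathbb Z$.

\begin{lemma}\label{lem:drift}
There are constants $A,c_1,I_0,p_0>0$ and a random realizable map $F$, with bounded duration and bounded $C^2$ norm, such that:
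\begin{itemize}
\item[(a)] $\Ex\,\ell_F(z)\ge c_1$ if $I(z)\le I_0$;
\item[(b)] $\Ex\bigl[\log|DF(z)\xi|+A\,\ell_F(z)\bigr]\ge2$ for all $z\in\overline D$ and all unit vectors $\xi$;
\item[(c)] the law of $F$ is bounded below by $p_0$ times the law of $F_0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the boundary repels.} Let $z\in\partial D$. By \eqref{eq:boundary}, the average of $\ell_{F_0}(z)$ over $\theta$ is $-\frac1{2\pi}\int\log h_{\Phi_q}'$. By Jensen's inequality this is nonnegative, and it is positive unless $h'_{\Phi_q}\equiv1$. On $\partial D$ we have $X_{-Iq/2}=q\,z^\perp$, where $z^\perp=(v,-x)$. For $q=\eps x$ with small $\eps\ne0$, the map $h_{\Phi_q}$ is therefore not a rotation, and the same holds for nearby $q$. By continuity there are $c_1>0$ and $I_0\in(0,1)$ with
\[
\Ex\,\ell_{F_0}(z)\ge2c_1\qquad\text{if }I(z)\le I_0 .
\]
Let $C_1$ be a bound for $|\ell_{F_0}|$ and for $\bigl|\log|DF_0\,\xi|\bigr|$, $|\xi|=1$. Put $A=(C_1+6)/(2c_1)$.

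\emph{Step 2: transversality.} Let $z\in D$ and $\xi\ne0$. We claim that $D(I\circ F_0)(z)\xi\ne0$ with positive probability. If not, this expression vanishes for all $(q,\theta)$, by continuity. At $(0,0)$ we get $DI(z)\xi=0$. Differentiating in $q$, we find that the function
\[
DI\cdot X_{-Iq/2}=I\,(x\,\partial_vq-v\,\partial_xq)
\]
has derivative zero at $z$ in the direction $\xi$. The choices $q=v$ and $q=x$ give $I(z)\xi=0$, a contradiction. Consequently, with $\xi'=DF_0(z)\xi/|DF_0(z)\xi|$, the variable
\[
\Theta(z,\xi)=2\,|F_0z|\,\bigl|\langle F_0z,\xi'\rangle\bigr|
\]
is positive with positive probability.

\emph{Step 3: a strong random twist.} For vectors $\xi\ne0$ and $\zeta$ we have
\begin{equation}\label{eq:logint}
\int_0^1\log|\xi+s\zeta|\,ds\ge\log\max\{|\xi|,|\zeta|\}-3 .
\end{equation}
Indeed, if $|\xi|\ge2|\zeta|$, the integrand is at least $\log(|\xi|/2)$. Otherwise, projecting onto $\zeta$, the integral is at least $\log|\zeta|+\int_{-1/2}^{1/2}\log|s|\,ds=\log|\zeta|-1-\log2$.

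Let $K$ be uniform in $[0,K_0]$ and independent of $F_0$, and put $F_1=\tau_K\circ F_0$. Twists preserve $I$, so $\ell_{F_1}=\ell_{F_0}$. Moreover,
\[
|D\tau_K(z)\xi|=\bigl|\xi-2K\langle z,\xi\rangle z^\perp\bigr| .
\]
By \eqref{eq:logint}, for unit vectors $\xi$,
\[
\Ex\bigl[\log|DF_1(z)\xi|+A\,\ell_{F_1}(z)\bigr]\ge-C_1-3+A\,\Ex\,\ell_{F_0}(z)+\Ex\log^+\bigl(K_0\Theta(z,\xi)\bigr).
\]
If $I(z)\le I_0$, the right-hand side is at least $3$ by the choice of $A$. On the compact set $\{I\ge I_0,\ |\xi|=1\}$, the last term is continuous and, by Step 2, increases pointwise to $+\infty$ as $K_0\to\infty$. It therefore tends to $+\infty$ uniformly. We fix $K_0$ so that the right-hand side is at least $3$ everywhere.

\emph{Step 4: realization.} Divide $[0,K_0]$ into finitely many short intervals. On each of them replace $\tau_K$ by one realizable map that is close to it in $C^1$, taking the identity on the first interval. Call this map $\tilde\tau_K$ and put $F=\tilde\tau_K\circ F_0$. If the approximation is fine enough, (a) and (b) follow from Steps 1 and 3. Property (c) holds because $\tilde\tau_K=\id$ with positive probability. The duration and the $C^2$ norm are bounded because $\tilde\tau_K$ takes finitely many values.
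\end{proof}

\subsection{Exponential mixing}

We use Harris' theorem in the form of \cite[Theorem 1.2]{HM}. Let $\Pi$ be a Markov kernel and $V$ a finite nonnegative function with $\Pi V\le\vartheta V+b$, where $\vartheta<1$. Suppose that $\Pi(y,\cdot)\ge c\,\nu$ whenever $V(y)\le L$, where $\nu$ is a probability measure, $c>0$ and $L>2b/(1-\vartheta)$. Then $\Pi$ has a unique invariant probability measure $\pi$, and there are $c',C>0$ such that
\begin{equation}\label{eq:harris}
|\Pi^n\phi(y)-\pi(\phi)|\le Ce^{-c'n}\,(1+V(y))\,\sup|\phi|
\end{equation}
for all bounded measurable $\phi$.

\begin{proposition}\label{prop:mix}
Let $0<\eta\le1/4$, and let $(B_j,B_j')$, $j=1,\dots,n_0$, be pairs of discs of radius $\eta$ with centres in $\{|z|\le1/2\}$. There is a realizable map $\Gamma$ of duration at most $C\log(2n_0/\eta)$ such that $\Gamma(B_j)\cap B_j'\ne\emptyset$ for all $j$. The constant $C$ depends only on $\delta$.
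\end{proposition}

\begin{proof}
Let $F$ be the map from Lemma \ref{lem:drift}. Let $\Pi$ be the kernel of the chain $(z,z')\mapsto(Fz,Fz')$ on the connected open set
\[
\mathcal X=\{(z,z')\in D\times D:\ z\ne z'\}.
\]
Normalized Lebesgue measure is invariant for $\Pi$.

\emph{Step 1: a Lyapunov function.} The random variables
\[
L_1=A\,\ell_F(z),\qquad L_2=\log\frac{|Fz-Fz'|}{|z-z'|}+A\,\ell_F(z)
\]
are bounded uniformly on $\mathcal X$. By (a), $\Ex L_1\ge Ac_1$ if $I(z)\le I_0$. By (b) and the $C^2$ bound, there is $d_0>0$ such that $\Ex L_2\ge1$ if $|z-z'|\le d_0$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, there are $\alpha,\vartheta_0\in(0,1)$ such that $\Ex e^{-\alpha L_i}\le\vartheta_0$ on the respective sets. Put
\[
V_1(z)=I(z)^{-A\alpha},\qquad V_2(z,z')=|z-z'|^{-\alpha}\,V_1(z).
\]
Using the boundedness of $L_1$ and $L_2$ on the complementary sets, we obtain
\[
\Pi V_1\le\vartheta_0V_1+C,\qquad\Pi V_2\le\vartheta_0V_2+CV_1(z).
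\]
For large $C_2$, the function $V=V_2+C_2(V_1(z)+V_1(z'))$ therefore satisfies $\Pi V\le\vartheta V+b$ with some $\vartheta<1$ and $b>0$. Its sublevel sets are compact in $\mathcal X$.

\emph{Step 2: minorization.} Fix $(z,z')\in\mathcal X$. A cubic polynomial can vanish at $z$ and $z'$ and have arbitrary gradients there: use $\zeta\mapsto\langle\xi,\zeta-z\rangle|\zeta-z'|^2$ and the same expression with $z$ and $z'$ exchanged. By \eqref{eq:variation}, the map $q\mapsto(\Phi_qz,\Phi_qz')$ is thus a submersion at $q=0$. The implicit function theorem and (c) give an open neighbourhood $O$ of $(z,z')$ and a constant $c_O>0$ with
\[
\Pi(y,\cdot)\ge c_O\,\mathrm{Leb}|_O\qquad\text{for all }y\in O .
\]
Fix one such neighbourhood $O_0$. Since $\mathcal X$ is connected, every other one is joined to $O_0$ by a finite chain of such neighbourhoods in which consecutive members overlap. A chain can be lengthened by repeating $O_0$. The compact set $\{V\le3b/(1-\vartheta)^2\}$ is covered by finitely many neighbourhoods. Hence, for some $m$, we have $\Pi^m(y,\cdot)\ge c\,\mathrm{Leb}|_{O_0}$ for all $y$ in this set. Since $\Pi^mV\le\vartheta V+b/(1-\vartheta)$, estimate \eqref{eq:harris} holds for $\Pi^m$.

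\emph{Step 3: the second moment.} Let $\Gamma_n$ be the composition of $mn$ independent copies of $F$, and put
\[
Y_j=\frac{|B_j\cap\Gamma_n^{-1}B_j'|}{|B_j|},\qquad\phi_j(z,z')=\bigl(\mathbf 1_{B_j'}(z)-\eta^2\bigr)\bigl(\mathbf 1_{B_j'}(z')-\eta^2\bigr).
\]
The function $\phi_j$ has mean zero, and the average of $V$ over $B_j\times B_j$ is at most $C/\eta$. Therefore
\[
\Ex(Y_j-\eta^2)^2=\frac1{|B_j|^2}\int_{B_j\times B_j}\Pi^{mn}\phi_j\le C\eta^{-1}e^{-c'n}.
\]
The probability that some $Y_j$ vanishes is thus at most $Cn_0\eta^{-5}e^{-c'n}$. This is less than one for some $n\le C\log(2n_0/\eta)$, and a realization of $\Gamma_n$ has the required property.
\end{proof}

\subsection{Individual corrections}

We return to arbitrary $d$. Displacements of polynomially small size can be prescribed for each particle separately.

\begin{lemma}\label{lem:address}
There is $c_2=c_2(d,\delta)>0$ with the following property. Let $z_1,\dots,z_N$ have mutual distances at least $\sigma\in(0,1]$, and let $|\zeta_k|\le c_2\sigma N^{-6}$. Then there is a force in \eqref{eq:osc}, with $|g|\le\delta$, that steers each $z_k$ to $z_k+\zeta_k$ in time $2\pi$. The $k$th trajectory stays within distance $1$ of $\Rot_tz_k$.
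\end{lemma}

\begin{proof}
Let $y_k(t)$ and $r_k(t)$ be the position components of $\Rot_tz_k$ and $\Rot_t\zeta_k$. For $k\ne l$, some coordinate of $y_k-y_l$ has the form $a_{kl}\sin(t-t_{kl})$ with $|a_{kl}|\ge\sigma/\sqrt d$. The zeros of these functions divide $[0,\pi]$ into at most $N^2$ intervals. Let $\Delta$ be the middle third of the longest one. Then $|\Delta|\ge N^{-2}$ and
\[
|y_k(t)-y_l(t)|\ge s:=\frac{\sigma}{2\sqrt d\,N^2}\qquad\text{for }t\in\Delta,\ k\ne l .
\]
Let $\phi$ increase smoothly from $0$ to $1$ across $\Delta$, with $|\phi'|\le CN^2$ and $|\phi''|\le CN^4$. Put $x_k=y_k+\phi\,r_k$. These curves have the required initial and final states. The functions $g_k=x_k''+x_k=\phi''r_k+2\phi'r_k'$ are supported in $\Delta$ and bounded by $Cc_2\sigma N^{-2}$. For small $c_2$ we have $|x_k-x_l|\ge s/2$ on $\Delta$. The force
\[
g(t,x)=\sum_{k=1}^Ng_k(t)\,\bigl(1-4|x-x_k(t)|/s\bigr)^+
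\]
then satisfies $g(t,x_k(t))=g_k(t)$ and $|g|+\Lip g\le Cc_2$. It remains to choose $c_2$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:control}]
By scaling we may assume $R=1/2$. Put $\eta=c\sigma N^{-6}$ with a small constant $c$. For each $k$ and each coordinate plane $(x^i,v^i)$, $i=1,\dots,d$, consider the discs of radius $\eta$ around the projections of $z_k^0$ and $z_k^1$. Apply Proposition \ref{prop:mix} to these $dN$ pairs.

Let the resulting scalar force act in every coordinate. The vector force obtained in this way is still $\delta$-Lipschitz, and its flow map is $\Gamma\times\dots\times\Gamma$. There are vectors $\zeta_k,\zeta_k'$ of norm at most $\sqrt d\,\eta$ such that this map sends $z_k^0+\zeta_k$ to $z_k^1+\zeta_k'$ for every $k$.

First steer $z_k^0$ to $z_k^0+\zeta_k$ by Lemma \ref{lem:address}. Then apply $\Gamma\times\dots\times\Gamma$. The points $z_k^1+\zeta_k'$ have mutual distances at least $\sigma/4$, so Lemma \ref{lem:address} steers them to $z_k^1$. The total time is at most $4\pi+C\log(2dN/\eta)\le C\log(2N/\sigma)$. The states and $|w(t,0)|$ are bounded in each of the three phases.
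\end{proof}

\section{The cheap control condition}\label{sec:cheap}

\subsection{Cheap control for the microscopic problem}

\begin{lemma}\label{lem:cheap}
The following bounds hold for all $T>0$.
\begin{itemize}
\item[(i)] If $|z_k^0|\le R$ and $|z_k^0-z_l^0|\ge\sigma R$ for $k\ne l$, where $0<\sigma\le1$, then
\[
\mathcal V(N,T,z^0)\le CR^2\log(2N/\sigma).
\]
\item[(ii)] For every $N$ there is $\mathcal C_0(N)<\infty$ such that $\mathcal V(N,T,z^0)\le\mathcal C_0(N)\,E(\mu_N^0)$ for all initial states.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix a unit vector $\mathbf e\in\R^d$. By Theorem \ref{thm:control} we can steer the particles to $z_k^1=\frac{kR}{2N}(\mathbf e,-\mathbf e)$ in time $C\log(2N/\sigma)$. By \eqref{eq:fbound} the running cost is at most $CR^2$. Afterwards we use the total force $w=x$. Since $v_k^1=-x_k^1$, all states then decay like $e^{-t}$, and the remaining cost is at most $CR^2$.

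(ii) Let $E(\mu_N^0)=1$. Theorem \ref{thm:control}, applied to the distinct points of $z^0$, gives a total force that moves all particles into $\{|z|\le1/4\}$. For nearby initial states, the same force reduces $E$ to at most $1/4$. The set $\{E=1\}$ is compact, so finitely many forces suffice. For all of them, the time integral of the right-hand side of \eqref{eq:fbound} is bounded by a constant $C_N$. By scaling, from any initial state we can divide $E$ by $4$ at a cost of at most $C_NE$. Each such stage lasts at least $4\pi$. Iteration gives the claim with $\mathcal C_0(N)=\frac43C_N$.
\end{proof}

\subsection{Cheap control in the mean-field limit}

By \eqref{eq:floor}, there is no cheap control to consensus unless $\mu^0$ is singular. The ground state, however, can always be approached.

\begin{proposition}\label{prop:reach}
Let $0<\omega^2<M-C_P$ and $\eps>0$. There are an admissible control and a time $t_0$ such that $\W(\mu_{t_0},\mu_\omega^*)\le\eps$.
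\end{proposition}

\begin{proof}
In the variables $(\omega x,v)$ and the time $\omega t$, it suffices to treat $\omega=1$ and equation \eqref{eq:osc} with an arbitrarily small $\delta>0$. Let $\mathcal G$ be the closure of the set of its flow maps under locally uniform convergence. The set $\mathcal G$ is closed under composition. By Lemma \ref{lem:gap} it is enough to prove that
\begin{equation}\label{eq:inf}
\inf_{\Xi\in\mathcal G}\int|\Xi(z)|^2\,d\mu^0\le E_0 .
\end{equation}

\emph{Step 1: Hamiltonian flows.} Let $U(t,x)$ be smooth with bounded second derivatives in $x$. The time-$2\pi$ map for $g=-s\nabla U$ is the identity at $s=0$. Its derivative there is $X_H$ with
\[
H(z)=\int_0^{2\pi}U(t,x\cos t+v\sin t)\,dt .
\]
By \eqref{eq:euler}, $\exp X_H\in\mathcal G$. Multiples of $U=(x^i)^2$ give all rotations of the $i$th coordinate plane. Take next $U=\phi(t)\cos(\xi\cdot x+\theta)$ and let $\phi$ concentrate at $t=0$. This gives the flow of the Hamiltonian $\cos(\xi\cdot x+\theta)$ for all times. Conjugating by the rotations, we obtain the flow of $\cos(\zeta\cdot z+\theta)$ for every $\zeta\in\R^{2d}$.

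Formula \eqref{eq:euler}, applied to compositions of these flows, gives the flows of all trigonometric polynomials. A function $H\in C_c^\infty(\R^{2d})$ can be periodized with an arbitrarily large period, and its Fourier series then converges in $C^2$. Hence $\exp X_H\in\mathcal G$ for all $H\in C_c^\infty(\R^{2d})$.

\emph{Step 2: permutations of cubes.} Take a large cube $Q_0$ that contains the support of $\mu^0$ and a large ball around the origin. After a small shift, the faces of all its dyadic subcubes are $\mu^0$-null. Fix one dyadic partition and a small $\eps'>0$. The \emph{core} of a subcube is the set of its points at distance at least $\eps'$ from its faces.

The union of two subcubes with a common face is the product of a rectangle in one plane $(x^i,v^i)$ and a cube $Q'$ in the remaining variables $z'$. Centre the rectangle at the origin and let $r_1,r_2$ be its half-sides. For an integer $p$, the function
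\[
H_p=\bigl((x^i/r_1)^{2p}+(v^i/r_2)^{2p}\bigr)^{1/p}
\]
is even and homogeneous of degree two. All its orbits therefore have the same period $t_p$, and its flow at time $t_p/2$ is $-\id$. For large $p$, the two cores lie in $\{1/p<H_p<1-1/p\}$.

Choose a smooth function $\psi$ that is constant near $0$, has slope one on $[1/p,1-1/p]$, and vanishes on $[1-1/(2p),\infty)$. Choose $\chi\in C_c^\infty(Q')$ equal to one near the projection of the cores. The time-one map of the Hamiltonian $\frac12t_p\,\psi(H_p)\chi(z')$ exchanges the two cores and is the identity outside the two subcubes.

Such transpositions generate all permutations. Hence, for every permutation $\pi$ of the subcubes, some $\Xi\in\mathcal G$ preserves $Q_0$ and maps the core of each $Q$ onto the core of $\pi Q$. The mass outside the cores tends to zero with $\eps'$. The infimum in \eqref{eq:inf} is thus at most
\begin{equation}\label{eq:perm}
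\sum_Q\mu^0(Q)\,\sup_{\pi Q}|z|^2 .
\end{equation}

\emph{Step 3: the choice of the permutation.} Let $h$ be the diameter of the subcubes, and let $\rho_h=\mu^0(Q)/|Q|$ on each $Q$. By the Lebesgue differentiation theorem, $\rho_h\to\rho^0$ almost everywhere as $h\to0$. Let $\pi$ send the subcubes, in order of decreasing mass, to the subcubes in order of increasing distance of their centres from the origin. Denote the permuted density by $\rho_h^\pi$. Up to $O(h)$, the sum \eqref{eq:perm} equals
\[
\int|z|^2\rho_h^\pi\,dz=\int_0^\infty\int_{\{\rho_h^\pi>s\}}|z|^2\,dz\,ds .
\]
Let $R_h(s)$ be the radius of a ball of volume $|\{\rho_h>s\}|$. Since $Q_0$ is large, $\{\rho_h^\pi>s\}$ is contained in $\{|z|\le R_h(s)+2h\}$. For almost every $s$, the radius $R_h(s)$ converges to that of $B_s$. By dominated convergence, the levels $s\le s_0$ contribute at most $E_0+o(1)$.

For $s>s_0$ we have $|\{\rho_h>s\}|\le1/s_0$. These levels carry mass at most one, so they contribute at most $C(s_0^{-1/(2d)}+h)^2$. Letting $h\to0$ and then $s_0\to\infty$ proves \eqref{eq:inf}.
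\end{proof}

\begin{lemma}\label{lem:cheapmeso}
We have
\[
\limsup_{T\to\infty}\frac{\mathbf V(T,\mu^0)}T\le\bigl(1+\gamma(1+2C_P)^2\bigr)E_0 .
\]
Under (H), this upper limit is at most $f^*$.
\end{lemma}

\begin{proof}
Steer $\mu^0$ to within $\eps$ of $\mu_\omega^*$ by Proposition \ref{prop:reach}. The cost of this phase is independent of $T$. Then use the total force $w=-\omega^2x$. Its flow is linear and preserves $e_\omega$ and $\mu_\omega^*$, so $\W(\mu_t,\mu_\omega^*)\le C\eps$ for all later times.

For $\omega=1$, the control \eqref{eq:cancel} satisfies $\int|u|^2d\mu_t\le(1+2C_P)^2E(\mu_t)$. This gives the first bound as $\eps\to0$. Under (H), take $\omega$ from \eqref{eq:omega}. Then either $\gamma=0$ or $u=-\beta x-\kappa\bar x$, so the running cost is a continuous function of the first and second moments of $\mu_t$. At the steady state $\mu^*$ it equals $f^*$, by \eqref{eq:identity}. This gives the second bound.
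\end{proof}

\section{On the turnpike property}\label{sec:turnpike}

\subsection{The turnpike inequality for the microscopic problem}

For fixed $N$, dissipativity and cheap control give exponential interior decay, as in \cite{GHS,HZ}.

\begin{theorem}\label{thm:micro}
For all $N$, $T$ and $z^0$, every $\eps$-optimal control for $\mathcal Q(N,T,z^0)$ satisfies
\[
\int_t^T\Bigl(\W(\mu_N(s),\delta_0)^2+\gamma\int|u(s,x)|^2\,d\mu_N(s)\Bigr)ds\le\mathcal C_0(N)\,e^{-t/\mathcal C_0(N)}E(\mu_N^0)+\eps
\]
for $0\le t\le T$, where $\mathcal C_0(N)$ is the constant from Lemma \ref{lem:cheap}.
\end{theorem}

\begin{proof}
By \eqref{eq:diss0}, the left-hand side is the remaining cost $\mathcal A(t)$. The restriction of $u$ to $[t,T]$ is $\eps$-optimal for the initial state $z(t)$. Lemma \ref{lem:cheap}(ii) gives
\[
\mathcal A(t)-\eps\le\mathcal C_0(N)\,E(\mu_N(t))\le-\mathcal C_0(N)\,\mathcal A'(t).
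\]
Integrate this inequality and use its first part at $t=0$.
\end{proof}

\subsection{The turnpike inequality in the mean-field limit}

\begin{theorem}\label{thm:meso}
Let $\mu^0$ be a compactly supported probability measure. Let $T_n\to\infty$, and let $u_n$ be $o(T_n)$-optimal for $\mathbf Q(T_n,\mu^0)$, with trajectory $\mu^n_t$.
\begin{itemize}
\item[(i)] If $\mu^0$ is singular, then
\[
\frac1{T_n}\int_0^{T_n}\W(\mu^n_t,\delta_0)^2\,dt\longrightarrow0 .
\]
Otherwise, $\W(\mu_t,\delta_0)^2\ge E_0>0$ for every admissible control and every $t$.
\item[(ii)] Under (H), we have $\mathbf V(T,\mu^0)/T\to f^*$ as $T\to\infty$, and
\[
\frac1{T_n}\int_0^{T_n}\Bigl(\W(\mu^n_t,\mu^*)^2+\gamma\int|u_n(t,x)+\beta x|^2\,d\mu^n_t\Bigr)dt\longrightarrow0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\mu^0$ is singular, then $E_0=0$. Lemma \ref{lem:cheapmeso} gives $\mathbf V(T,\mu^0)=o(T)$, and \eqref{eq:diss0} gives the claim. The second statement is \eqref{eq:floor}.

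(ii) We omit the index $n$. By Lemma \ref{lem:cheapmeso}, the cost is at most $f^*T+o(T)$. Hence there is $T'\in[T-\sqrt T,T]$ with $E(\mu_{T'})\le C\sqrt T$. Integrating the definition of $\mathcal R$ over $[0,T']$ gives
\[
\mathbf J_T(\mu^0,u)=f^*T+\int_0^{T'}\mathcal R\,dt+\int_{T'}^Tf\,dt+O(\sqrt T).
\]
Both integrals are nonnegative, so both are $o(T)$, and $\mathbf V(T,\mu^0)/T\to f^*$. On $[0,T']$ we use $\mathcal D\le\eps+C_\eps\mathcal R$ from Lemma \ref{lem:diss}. On $[T',T]$ we use $\mathcal D\le C(1+f)$. Thus the upper limit of $\frac1T\int_0^T\mathcal D\,dt$ is at most $\eps$, for every $\eps>0$.
\end{proof}

\begin{remark}
The turnpike $\mu^*$ remembers the initial state through the volumes of the level sets of $\rho^0$. Without (H), Lemma \ref{lem:cheapmeso} still bounds the time average of $G_1(\mu_t^n)$ by $\gamma(1+2C_P)^2E_0+o(1)$. By Lemma \ref{lem:gap}, $\mu_1^*$ is then an approximate turnpike, with an error that tends to zero with $\gamma$.
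\end{remark}

\subsection{The horizon that separates the two turnpikes}

\begin{theorem}\label{thm:main}
Let $\mu^0$ be compactly supported and not singular, and assume (I). There are constants $c_0,c,C>0$ such that the following holds.
\begin{itemize}
\item[(i)] For all large $N$ and all $T>0$,
\[
c\,\min\{T,\log N\}\le\mathcal V(N,T,z^0)\le C\,\min\{T,\log N\}.
\]
Moreover, every admissible trajectory satisfies $E(\mu_N(t))\ge E_0/4$ for $t\le c_0\log N$.
\end{itemize}
Let $T_N\to\infty$, and let $\mu_N(t)$ be generated by an $o(T_N)$-optimal control for $\mathcal Q(N,T_N,z^0)$.
\begin{itemize}
\item[(ii)] If $T_N/\log N\to\infty$, then
\[
\frac1{T_N}\int_0^{T_N}\W(\mu_N(t),\delta_0)^2\,dt\longrightarrow0 .
\]
\item[(iii)] If $T_N\le c_0\log N$ and (H) holds, then $\mathcal V(N,T_N,z^0)/T_N\to f^*>0$ and
\[
\frac1{T_N}\int_0^{T_N}\W(\mu_N(t),\mu^*)^2\,dt\longrightarrow0 .
\]
\end{itemize}
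\end{theorem}

\begin{proof}
Put $c_0=\eps_0/(2\Lambda)$. Given an admissible control, let $\mu_t$ be the solution of \eqref{eq:vlasov} with the same control and initial measure $\mu^0$. By Lemma \ref{lem:stab} and (I),
\begin{equation}\label{eq:close}
\W(\mu_N(t),\mu_t)\le N^{-\eps_0/2}\qquad\text{for }t\le c_0\log N .
\end{equation}
Together with \eqref{eq:floor}, this gives $E(\mu_N(t))\ge E_0/4$ on that interval for large $N$. The lower bound in (i) follows.

The total force $w=-x$ keeps all $|z_k|$ constant, so $\mathcal V\le CT$. Lemma \ref{lem:cheap}(i) and the separation in (I) give $\mathcal V\le C\log N$. This proves (i). Statement (ii) follows from (i) and \eqref{eq:diss0}.

For (iii), Lemma \ref{lem:stab} shows that, for every control,
\[
\bigl|\mathbf J_{T_N}(\mu_N^0,u)^{1/2}-\mathbf J_{T_N}(\mu^0,u)^{1/2}\bigr|\le C\sqrt{T_N}\,N^{-\eps_0/2}.
\]
Both optimal values are $O(T_N)$, so they differ by $o(T_N)$. For the same reason, the given control is $o(T_N)$-optimal for $\mathbf Q(T_N,\mu^0)$. The claim follows from Theorem \ref{thm:meso}(ii) and \eqref{eq:close}.
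\end{proof}

\begin{remark}
By part (i), the time $\log N$ in Theorem \ref{thm:control} is of optimal order for polynomially separated configurations. The cheap control constant also satisfies $\mathcal C_0(N)\ge c\log N$. Finally, under the assumptions of Theorem \ref{thm:main}, the large population limit and the long time limit do not commute:
\[
\lim_{N\to\infty}\lim_{T\to\infty}\frac{\mathcal V(N,T,z^0)}T=0,\qquad
\liminf_{T\to\infty}\lim_{N\to\infty}\frac{\mathcal V(N,T,z^0)}T\ge E_0>0 .
\]
\end{remark}

\section{Conclusion}

For second-order particles controlled by a Lipschitz force field, strict dissipativity and an exponential turnpike for every $N$ do not imply the same turnpike in the mean-field limit. Under (P) and (U), consensus remains a time-averaged turnpike exactly when the compactly supported initial measure is singular. For initial states sampled from a bounded density, the particles obey the mean-field energy bound for a time of order $\log N$, and they can be brought to consensus asymptotically at a total cost of the same order.

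Several questions remain open. We have not identified the mean-field turnpike when the interaction is nonlinear and $\gamma>0$. We do not know whether $\mathcal C_0(N)=O(\log N)$ for arbitrary configurations, or how the transition looks at horizons $T=s\log N$ with $s>c_0$. Our controls need exact knowledge of the initial states and a spatial resolution that is polynomial in $N$, so noise or limited bandwidth may change the threshold. Alignment forces, which contract volume in phase space, are not covered.

\end{document}
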